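# Extreme Point Theorems for Ordered Polymatroids with Non-Monotone Rank Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krüger proved that the vertices of an Ordered Polymatroid with a monotone rank function on a chain order are its Greedy-Vectors. For every finite poset we determine the elements at which monotonicity has to be assumed in this theorem. Here a Greedy-Vector is obtained by saturating coordinates one at a time, and we treat both linear extensions of suborders and arbitrary orders of saturation. If monotonicity fails at t critical elements, every vertex is greedy up to t steps, and this bound can be attained.

For Extended Ordered Polymatroids we prove that all vertices are Greedy-Vectors, for every submodular function, if and only if the poset avoids four induced suborders with at most six elements.

## 1. Introduction and Notations

Let P = (E, ≤) be a poset with n elements, let 𝒜 be its set of antichains, and let f : 𝒜 → ℝ. We always assume f(∅) = 0. The Submodular Linear Programs of Faigle and Kern [4] have the feasible region

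$$\mathbb P(f)=\{x\in\mathbb R^E : x(A)\le f(A)\text{ for all }A\in\mathcal A\},$$

where x(A) is the sum of the coordinates in A. Following Krüger [12], we call ℙ(f) an *Extended Ordered Polymatroid* and its non-negative part ℙ₊(f) an *Ordered Polymatroid*. An antichain A is *tight* at x if x(A) = f(A).

We write p ∥ q for incomparable elements. For X ⊆ E, let X⁺ be the set of maximal elements of X and I(X) the ideal generated by X. Antichains are ordered by A ≤ B iff I(A) ⊆ I(B). Put

$$A\vee B=(A\cup B)^+,\qquad A\wedge B=(I(A)\cap I(B))^+,\qquad A\sqcap B=(A\wedge B)\cap(A\cup B).$$

An element of A ∩ B lies in both A ∨ B and A ⊓ B, and every other element of A ∪ B lies in exactly one of them. Hence the incidence vectors satisfy

$$\chi_A+\chi_B=\chi_{A\vee B}+\chi_{A\sqcap B}.\tag{1}$$

Two antichains are *parallel* if they are disjoint and their union is an antichain. The definitions give

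$$A\le B\le C\ \Longrightarrow\ A\cap C\subseteq B,\tag{2}$$

$$p\in A,\ q\in B,\ p<q\ \Longrightarrow\ B\not\le A,\text{ and }A,B\text{ are not parallel}.\tag{3}$$

Consider the inequality

$$f(A)+f(B)\ge f(A\vee B)+f(C).\tag{4}$$

The function f is *submodular* if (4) always holds with C = A ∧ B. It is *b-submodular* [13] if (4) always holds with C = A ⊓ B. To cover both notions, we call f a *rank function* if f ≥ 0 and each pair A, B satisfies (4) for some C with A ⊓ B ⊆ C ⊆ A ∧ B.

We say that f is *monotone at p* if f(A − p) ≤ f(A) for all antichains A containing p. Monotonicity in the sense of [12] is monotonicity at every element.

The main theorem of [12] concerns monotone submodular functions on chain orders, and its extension to rooted forests is indicated there. It identifies the vertices of ℙ₊(f) with the Greedy-Vectors of linear extensions of suborders, extending Edmonds' theorem [2]. For ℙ(f) on a rooted forest, submodularity alone suffices [4].

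Faigle and Kern [5] later treated weakly increasing submodular functions on arbitrary posets. Krüger [13] showed that their algorithm is valid exactly for the b-submodular functions; see also Ando [1]. Thus the fully monotone case of our Theorem 1 is essentially known. Kashiwabara and Okamoto [11] and Fujishige [7] carried this theory over to convex geometries, and Faigle and Peis [6] gave greedy algorithms for lattice polyhedra with monotone constraints. For a submodular f without monotonicity, ℙ₊(f) is a lattice polyhedron in the sense of Hoffman and Schwartz [10]; see also [9]. That theory yields integrality, but it does not say whether the vertices are greedy.

Our results apply to functions which need be neither monotone nor b-submodular. Theorem 1 gives, for each poset, the unique smallest set of elements at which monotonicity must be required in the extreme point theorem for ℙ₊(f). Theorem 2 determines all posets on which submodularity alone gives the theorem for ℙ(f). The necessity statements concern these classes of functions: an individual function outside them may still have only greedy vertices.

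## 2. Feasibility of Greedy-Vectors

Without monotonicity, the formula used in [12] may produce infeasible vectors. We therefore use the usual saturating form of the greedy rule (compare [2, 8]). Lemma 3 shows that it agrees with the formula of [12] in the monotone case.

Let f ≥ 0 and let π = (p₁, …, p_k) be a sequence of distinct elements.

**GREEDY:** Start with x = 0. For i = 1, …, k put

$$x_{p_i}:=\min\{f(A)-x(A-p_i): p_i\in A\in\mathcal A\}.$$

The result is the *Greedy-Vector* of π for ℙ₊(f). For ℙ(f) we allow f of any sign, take k = n, and restrict the minimum to A ⊆ {p₁, …, p_i}.

For x ∈ ℙ₊(f) let S be the support of x. When ℙ(f) is considered, let S = E. In an ordering p₁, …, p_k of S, call p_i *saturated* if some antichain A tight at x satisfies

$$p_i\in A\cap S\subseteq\{p_1,\dots,p_i\}.\tag{5}$$

The *defect* of x is the least number of unsaturated elements in an ordering of S.

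**Lemma 1.** *For either polyhedron, the Greedy-Vector of π is a vertex, and all elements of S are saturated in the order induced by π. Conversely, a feasible x is the Greedy-Vector of every ordering of S in which all elements are saturated.*

*Proof.* For ℙ₊(f), each step preserves feasibility. An antichain attaining the minimum in step i stays tight, so its later elements receive the value 0. This gives (5). For ℙ(f), the constraint of A is enforced at the last element of A, and (5) is immediate. The equations supplied by (5) are triangular. Together with x_p = 0 for p ∉ S they determine x, so x is a vertex.

Conversely, suppose the first i − 1 steps have reproduced the coordinates of x. Feasibility of x shows that the next minimum is at least $x_{p_i}$, and (5) gives equality. ◇

**Lemma 2.** *Let f be a rank function, and let A, B be tight at x ∈ ℙ₊(f).*

*(i) With C as in (4), the antichains A ∨ B and C are tight, and $\chi_A+\chi_B=\chi_{A\vee B}+\chi_C$ holds on S.*

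*(ii) If p ∈ A ∖ S and f is monotone at p, then A − p is tight.*

*Proof.* By (1), non-negativity and (4),

$$f(A)+f(B)=x(A\vee B)+x(A\sqcap B)\le x(A\vee B)+x(C)\le f(A\vee B)+f(C)\le f(A)+f(B).$$

Equality holds throughout, which proves (i). For (ii), use x(A − p) = f(A) ≥ f(A − p). ◇

**Lemma 3.** *Let f be a monotone rank function and π a linear extension of a suborder. Then all the antichains B_i = {p₁, …, p_i}⁺ are tight at the Greedy-Vector of π. Hence $x_{p_i}=f(B_i)-x(B_i-p_i)$, which is the procedure PRIMAL GREEDY of [12].*

*Proof.* After step i, some antichain A containing p_i is tight. By Lemma 2(ii) we may assume A ⊆ {p₁, …, p_i}. By induction $B_{i-1}$ is tight, and so is $B_{i-1}\vee A=B_i$. ◇

**Remark.** Let C₁ < … < C_l be non-empty antichains with union Q, and let C₀ = ∅. By (2), the blocks $C_j\setminus C_{j-1}$ partition Q. Listing the blocks successively, each in any order, gives a linear extension of Q. Its antichains $B_1<\dots<B_{|Q|}$ include all the C_j, and their incidence matrix on Q is triangular and nonsingular.

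**Lemma 4.** *Let ℬ be a chain of non-empty antichains with union Q, and let Z ⊆ Q. There are a submodular f ≥ 0, monotone at every element outside Z, and a point x ∈ ℙ₊(f) with support Q ∖ Z whose non-empty tight antichains are exactly the members of ℬ.*

*Proof.* Put $g(A)=\sqrt{|I(A)|}$. This function is strictly monotone, and it is strictly submodular on incomparable pairs. At any point of ℙ₊(g), therefore, all tight antichains lie in the support. By (1), they also form a chain. So Lemma 3 shows that the Greedy-Vector of a linear extension of Q has support Q, and that its non-empty tight antichains are exactly the B_i.

Take two listings as in the Remark, with opposite orders inside every block. Let y be the midpoint of their Greedy-Vectors. An antichain is tight at y iff it is tight at both vectors, so the non-empty ones form ℬ.

Put f(A) = g(A) − y(A ∩ Z), and obtain x from y by setting the coordinates in Z to zero. By (1), f is submodular, and it is monotone outside Z. Finally f(A) − x(A) = g(A) − y(A) for all A, which gives the remaining assertions. ◇

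## 3. Main Results

A *ladder of length r ≥ 2* is a sequence v₀, …, v_r in P with

$$v_{i-1}\parallel v_i\quad(1\le i\le r),\qquad v_{i-2}<v_i\quad(2\le i\le r).$$

Its *end* is v_r. It is *anchored* by c if c is incomparable with each of v₀, v₁, v₂. In a ladder v_j ≰ v_i for j > i. This is clear when j − i is even, and otherwise it follows from $v_{i+1}\le v_j$. Likewise v_j ≰ c for every j and every anchor c.

An element is *critical* if it is the end of an anchored ladder. It is *semicritical* if it is critical or the end of a ladder of length 3.

**Theorem 1.** *Let P be any finite poset, f a rank function, and N the set of elements at which f is not monotone.*

*(a) If N contains no semicritical element, the vertices of ℙ₊(f) are exactly the Greedy-Vectors of linear extensions of suborders.*

*(b) If N contains no critical element, the vertices of ℙ₊(f) are exactly the Greedy-Vectors.*

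*(c) If N contains t critical elements, every vertex of ℙ₊(f) has defect at most t.*

*These statements are sharp. For each semicritical element m of P, the conclusion of (a) fails for some submodular f ≥ 0 that is monotone at all elements other than m. The same holds for (b) and each critical element. For every t, the bound in (c) is attained on a chain order.*

For ℙ(f) we need the five posets below. The last column will be used in the proof; there ab stands for {a, b}, and so on.

| Poset | Elements | Generating relations | Family ℬ |
|---|---|---|---|
| Q₀ | a, b, u, v | a < v; a, b < u | ab, bv, u, uv |
| Q₁ | a, b, u, v | a < u; a < v | ab, bv, bu, buv |
| Q₂ | a, b, c, u, v | a, b < u; a, c < v | ab, abc, bv, cu, uv |
| Q₃ | a, b, c, u, v | a < v; a, b, c < u | ab, abc, bcv, u, uv |
| Q₄ | a, b, c, w, u, v | a < w < u; b, c < u; b, c < v | ab, abc, bcw, wv, u, uv |

Containment of posets always refers to induced suborders.

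**Theorem 2.** *Let P be a finite poset.*

*(a) The vertices of ℙ(f) are the Greedy-Vectors of linear extensions of P, for every submodular f, if and only if P contains neither Q₀ nor Q₁.*

*(b) The vertices of ℙ(f) are the Greedy-Vectors, for every submodular f, if and only if P contains none of Q₁, Q₂, Q₃, Q₄.*

Three lemmas are common to both proofs. The *trace* of an antichain A on S is A ∩ S, identified with its incidence vector. A *basis for S* is a family of |S| antichains with linearly independent traces on S. The first lemma is the classical uncrossing argument of [3, 10].

**Lemma 5.** *Let the traces of 𝒯 ⊆ 𝒜 span ℝ^S. Call two incomparable members A, B crossing if A ∨ B ∈ 𝒯 and $\chi_A+\chi_B=\chi_{A\vee B}+\chi_C$ on S for some C ∈ 𝒯. Then 𝒯 contains a basis for S without a crossing pair.*

*Proof.* Choose a non-negative combination z of the traces that lies in no proper subspace spanned by traces. Consider the non-negative representations $z=\sum y_A\chi_{A\cap S}$ having the same coefficient sum as the chosen one. Among them, maximize $\sum y_A3^{|I(A)|}$.

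Moving weight from a crossing pair A, B to A ∨ B and C would increase this quantity. Hence the support of y has no crossing pair. Its traces span ℝ^S by the choice of z. ◇

Next let U ⊆ E, and let 𝒞 be a basis for U whose members are pairwise comparable or parallel. Call p ∈ C ∩ U *new in* C ∈ 𝒞 if no member A < C contains p. The members containing p form a non-empty chain. So each element of U is new in exactly one member.

**Lemma 6.** *Suppose C ∈ 𝒞 has no new element. Then there are pairwise parallel members A₁, …, A_s < C, each meeting C ∩ U and together covering it, and elements a ∈ A₁ ∩ U and a′ ∈ C ∖ U with a < a′.*

*Proof.* Among the members A < C that meet C ∩ U, let A₁, …, A_s be the maximal ones. They are pairwise parallel, and they cover C ∩ U by (2). By independence, the trace of C is not the sum of their traces. After renumbering, there is thus an element a ∈ (A₁ ∩ U) ∖ C.

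Choose a′ ∈ C above a. The union of the A_i is an antichain, so it does not contain a′. Hence a′ ∉ U. ◇

Let ℬ be a basis for S. An *elimination sequence* consists of distinct p₁, …, p_k ∈ S together with members R(p_i) ∈ ℬ satisfying (5). Write U = S ∖ {p₁, …, p_k}, and let 𝒞 be the family of the remaining members of ℬ. The incidence matrix is block triangular, so 𝒞 is a basis for U.

**Lemma 7.** *Let ℬ be a basis for S in which any two members of size at least two are comparable or parallel. Suppose no elimination sequence exhausts S. Then there is an anchored ladder v₀, …, v_r such that any two consecutive terms lie in a common member of ℬ, and either v_r ∉ S or {v_r} ∈ ℬ.*

*Proof.* Take a maximal elimination sequence. Then U ≠ ∅, and every member of 𝒞 has at least two elements in U. A minimal member therefore has at least two new elements. Since |𝒞| = |U|, some member C has none.

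Apply Lemma 6 and put v₀ = a, v₂ = a′. Choose v₁ ∈ A₁ ∩ C ∩ U and a second element c ∈ C ∩ U. The distinct elements v₀, v₁, c lie in the antichain A₁ ∪ … ∪ A_s. The distinct elements v₁, v₂, c lie in C. So v₀, v₁, v₂ is a ladder anchored by c.

We extend it while maintaining the following property of its last two terms:

> $v_{j-1}\in S$ and $v_j\notin U$; if both are eliminated, then $v_j$ is eliminated first.

This holds for j = 2. Stop if v_j ∉ S or R(v_j) = {v_j}. Otherwise R = R(v_j) has at least two elements, and $v_{j-1}\notin R$ by (5). Let D ∈ ℬ contain $v_{j-2}$ and $v_{j-1}$. By (3), D < R. Hence $v_{j-1}<v_{j+1}$ for some $v_{j+1}\in R$.

This element differs from v_j, because $v_{j-1}\parallel v_j$. It therefore extends the ladder, and (5) shows that the property is preserved. Since P is finite, the process stops. ◇

By (3) and $v_{r-1}\parallel v_r$, the antichain {v_r} is incomparable with any antichain containing $v_{r-2}$ and $v_{r-1}$. In particular, the alternative {v_r} ∈ ℬ cannot occur when ℬ is a chain.

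*Proof of Theorem 1.* Greedy-Vectors are vertices by Lemma 1. Conversely, let x be a vertex with support S. The traces of its tight antichains span ℝ^S. By Lemma 2(ii), so do the traces of the family 𝒯 of tight antichains contained in S ∪ N. By Lemma 2, all incomparable pairs in 𝒯 are crossing. So Lemma 5 gives a chain ℬ ⊆ 𝒯 that is a basis for S.

*Parts (b) and (c).* Let Q be the union of ℬ, and let Z be the set of critical elements in Q ∖ S. Then |Z| ≤ t. By the Remark, we can add |Z| antichains of Q to ℬ and obtain a chain ℬ′ that is a basis for S ∪ Z.

No element of Q ∖ (S ∪ Z) is critical. By Lemma 7, some elimination sequence for ℬ′ therefore exhausts S ∪ Z. Restrict its order to S. Every p ∈ S with R(p) ∈ ℬ is saturated, so the defect of x is at most |Z|. This proves (c), and (b) follows from Lemma 1.

*Part (a).* Take an elimination sequence for ℬ which is maximal subject to the condition that each p_i is minimal in $S\setminus\{p_1,\dots,p_{i-1}\}$. By Lemma 1 it suffices to show U = ∅, so suppose U ≠ ∅. The set U is upward closed in S, and no member of 𝒞 meets U in just one minimal element of U. We use the following observation.

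(∗) *Let L be a non-empty ideal of U, and suppose the first member D of 𝒞 meeting L satisfies D ∩ U ⊆ L. Then D has at least two new elements.*

Indeed, all elements of D ∩ U are new. Every element of L lies in a member ≥ D, so by (3) the elements of D ∩ U are minimal in U. Hence there are at least two.

By (∗) with L = U, some member of 𝒞 has no new element. Let C be the first one.

Suppose C ∩ U contains two elements b, c. Lemma 6 gives a ∈ U and a′ ∈ C ∖ U such that a, b, a′ is a ladder anchored by c. As U is upward closed in S, we have a′ ∉ S. So a′ is a critical element of N, a contradiction.

Thus C ∩ U = {b}, and L = {q ∈ U : q < b} is non-empty. By (3), every member of 𝒞 meeting L precedes C and so has a new element. If all these members had their traces inside L, then (∗) would show that there are fewer than |L| of them. This is impossible in a basis for U. Hence some member preceding C contains elements q ∈ L and y ∈ U ∖ L.

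Since q < b and q ∥ y, we have y ≠ b. So y < m for some m ∈ C. Since y ∉ L, we have m ≠ b. Therefore m ∉ U, hence m ∉ S, and so m ∈ N. Moreover y ∥ b, because y ∉ L and m ∥ b. Now q, y, b, m is a ladder of length 3 ending in N, a contradiction.

*Sharpness.* Let m = v_r be the end of a ladder anchored by c. Then v₀, v₁, c, v₂, …, v_r is a linear extension of its set Q of terms. The maximal elements of its initial segments of length at least two form a chain ℬ. For some j with 2 ≤ j ≤ r, this chain consists of

$$\{v_0,v_1\},\qquad\{v_{i-1},v_i,c\}\ \ (1\le i\le j),\qquad\{v_{i-1},v_i\}\ \ (j<i\le r).$$

Apply Lemma 4 with Z = {m}. The first two equations determine x_c. Then x_m = 0 and the other equations determine all remaining coordinates, so x is a vertex.

No member of ℬ meets $\{c,v_0,\dots,v_{j-1}\}$ in exactly one element. In any ordering of the support, the first element of this set is therefore unsaturated. So x is not a Greedy-Vector, and the conclusions of (a) and (b) both fail.

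If m = v₃ is the end of a ladder of length 3, use instead the chain {v₀, v₁} < {v₁, v₂} < {v₂, v₃}, again with Z = {m}. We obtain a vertex with support {v₀, v₁, v₂}. Any ordering of the support in which all elements are saturated starts with v₂. Since v₀ < v₂, the conclusion of (a) fails.

Finally, take the chain order on elements a_i, m_i, b_i, c_i (1 ≤ i ≤ t) whose only relations are a_i < m_i. Put H₀ = ∅, and let ℬ consist of

$$H_{i-1}\cup\{a_i,b_i\},\qquad H_{i-1}\cup\{a_i,b_i,c_i\},\qquad H_i:=H_{i-1}\cup\{m_i,b_i,c_i\}\qquad(1\le i\le t).$$

Lemma 4 with Z = {m₁, …, m_t} gives a vertex, because the equations can be solved successively for i = 1, …, t. No member of ℬ meets {a_i, b_i, c_i} in exactly one element. Hence the defect is at least t, although N ⊆ Z. ◇

For Theorem 2 we need one more fact about ladders. Say that e *closes* the ladder v₀, …, v_r if $e<v_{r-1}$, $e<v_r$ and $e\not\le v_{r-2}$. In this case $e\parallel v_{r-2}$.

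**Lemma 8.** *A poset with a closed anchored ladder contains one of Q₁, …, Q₄.*

*Proof.* Assume it contains none of them. Choose such a ladder with r minimal, anchored by c and closed by e. The absence of Q₁ gives:

(†) *If p, q, c are pairwise incomparable, e < p and e ∥ q, then e ∥ c.*

If r = 2, apply (†) with p = v₁, q = v₀. Then e, v₁, v₂, c form Q₁. Hence r ≥ 3. Also c < v₃, since otherwise we could delete v₀ from the ladder.

If r = 3, apply (†) with p = v₂, q = v₁. Then e, v₁, c, v₂, v₃ form Q₃. Hence r ≥ 4. Also v₀ ∥ v₃, since otherwise v₀ would close v₀, …, v₃.

Let r = 4. If both v₁ and c are below v₄, then v₀, …, v₄, c form Q₄. The roles of v₁ and c can be interchanged, so we may assume v₁ ∥ v₄. Then v₁ ≰ e. If e ∥ v₁, the elements e, v₁, v₂, v₃, v₄ form Q₂. If e < v₁, then (†) with p = v₁, q = v₂ gives e ∥ c. In that case e, v₂, v₁, v₄ is a shorter ladder, anchored by c and closed by e.

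Let r ≥ 5. Neither v₁ nor c is below v₄, since either would close v₀, …, v₄. Hence v₀, v₁, v₄, v₅, …, v_r is a shorter ladder anchored by c. Its third-last term is at most $v_{r-2}$, so e still closes it. Every case gives a contradiction. ◇

*Proof of Theorem 2. Sufficiency.* Under either hypothesis P contains neither Q₁ nor Q₂, since Q₂ contains Q₀. Let x be a vertex of ℙ(f). Apply Lemma 5 to all tight antichains, with S = E, and obtain a basis ℬ.

Suppose A, B are tight and A ∧ B = A ⊓ B. Then (1) and submodularity show that A ∨ B and A ∧ B are tight. Consequently, any two incomparable members A, B of ℬ admit an element

$$e\in(A\wedge B)\setminus(A\cup B).$$

Let Aᵉ and Bᵉ be the non-empty sets of elements of A and of B above e. By maximality of e, the set Aᵉ misses I(B) and Bᵉ misses I(A). So Aᵉ and Bᵉ are parallel. The elements of A′ = A ∖ Aᵉ and B′ = B ∖ Bᵉ are incomparable with e.

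Take u ∈ Aᵉ and v ∈ Bᵉ. An element q ∈ B′ is incomparable with e and v, and q ≱ u. Since Q₁ is excluded, q < u. With the symmetric statement we get

$$q<u\quad(q\in B',\,u\in A^e),\qquad p<v\quad(p\in A',\,v\in B^e).\tag{6}$$

*Part (a).* An element of A′ ∪ B′ would form Q₀ together with e, u, v. So the members of ℬ are pairwise comparable or parallel. Lemma 6 with U = E shows that every member has a new element, and hence exactly one.

List the members A by non-decreasing |I(A)|, and list their new elements in the same order. All elements are then saturated, and the order is a linear extension by (3). Lemma 1 finishes the proof.

*Part (b).* Elements p ∈ A′ and q ∈ B′ would form Q₂ together with e, u, v. So we may assume A′ = ∅. If q ∈ B′ and A has two elements u, u′, then q, u, u′, v form Q₁. Hence A and B are parallel, or one of them is a singleton. Thus ℬ satisfies the first hypothesis of Lemma 7.

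Suppose x is not a Greedy-Vector. Lemmas 1 and 7 give an anchored ladder with A = {v_r} ∈ ℬ and a member B containing $v_{r-2}$ and $v_{r-1}$. These members are incomparable, so they admit an element e as above, and e < v_r. Since $v_{r-1}\parallel v_r$, relation (6) gives $e<v_{r-1}$. Also $e\not\le v_{r-2}$, because $v_{r-2}$ lies in I(A) ∩ I(B), in which e is maximal, and e ∉ B. So e closes the ladder, contrary to Lemma 8.

*Necessity.* Let P contain a copy Q of one of Q₀, …, Q₄, and take ℬ from the table. Direct elimination shows that ℬ is a basis for Q. In every case its last three members have the form T, R, T ∨ R. The preceding members form a chain ending with (K ∩ Q)⁺, where K = I(T) ∩ I(R).

It follows that the ideals ∅, K and I(B), B ∈ ℬ, form a family ℒ closed under union and intersection. Form a digraph on E with an arc (p, q) whenever q belongs to every member of ℒ that contains p. Put

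$$h(A)=\#\{\text{arcs leaving }I(A)\}+|I(A)\setminus I(T\vee R)|.$$

This function is submodular and non-negative, and h(A) = 0 exactly when I(A) ∈ ℒ. So the non-empty antichains tight at 0 ∈ ℙ(h) are those of ℬ ∪ {K⁺}. They are linearly independent, since K⁺ either belongs to ℬ or has an element outside Q.

The submodular functions form a full-dimensional cone, with the function g of Lemma 4 in its interior. By avoiding finitely many hyperplanes, we can choose a submodular f arbitrarily close to h for which no linearly dependent family of non-empty antichains is tight at any point.

If f is close enough to h, the equations x(B) = f(B), B ∈ ℬ ∪ {K⁺}, have a feasible solution near 0. As ℙ(f) contains no line, the face they define has a vertex x. Exactly n non-empty antichains are tight at x, and they include ℬ.

Suppose x is the Greedy-Vector of π. The n antichains in (5) are distinct, so they are all the non-empty tight antichains. The members of ℬ therefore have distinct last elements under π, and these exhaust Q.

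- For Q₁ and Q₂ this is impossible, because ℬ has no singleton.
- For Q₃ and Q₄ it is impossible, because no member of ℬ meets {a, b, c} in exactly one element.
- For Q₀ it forces u to be the first element of Q, so π is not a linear extension. ◇

We close with two consequences. Let 2+1+1 denote the disjoint union of a two-element chain and two points.

**Corollary 1.** *All vertices of ℙ₊(f) are Greedy-Vectors, for every submodular f ≥ 0, if and only if P does not contain 2+1+1. On a chain order with at least three chains, the extreme point theorem of [12], read with the rule GREEDY, requires monotonicity exactly at the non-minimal elements.*

*Proof.* A critical element exists iff P contains 2+1+1. On a chain order with at least three chains, the critical, the semicritical and the non-minimal elements coincide. Now apply Theorem 1. ◇

The posets in Theorem 2(b) include all rooted forests and all posets of width at most two. The class is also closed under ordinal sums, since none of Q₁, …, Q₄ is a proper ordinal sum. As GREEDY uses only differences and minima, we obtain the following.

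**Corollary 2.** *If P contains none of Q₁, …, Q₄ and f is submodular and integer-valued, then every vertex of ℙ(f) is integral.*
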